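# Rewritability into Stratified Datalog Is Undecidable for Description Logics with One Closed Concept Name

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed predicates let an ontology-mediated query (OMQ) treat part of the data as complete. For expressive description logics, instance queries with closed predicates can be rewritten into Datalog with negation under the stable model semantics, a language with intractable data complexity. We ask whether one can recognize the OMQs for which stratified negation is enough. We show that this is undecidable, already for instance queries under $\mathcal{ALC}$ ontologies with one closed concept name and no closed roles. The same holds for $\mathcal{EL}$ if the signature of the data may be restricted.

From a two-counter machine we compute an OMQ that has a stratified rewriting if the machine runs forever. If the machine halts, the OMQ is coNP-complete and is not definable in fixpoint logic with counting. Undecidability of rewritability is thus unconditional, and tractability is undecidable unless PTime = NP. The proof also shows that, unless PTime = NP, no algorithm decides whether the surjective constraint satisfaction problem of a given finite template is tractable. In contrast, for $\mathcal{ALC}$ instance queries with closed concept names, rewritability into positive programs without constants and inequality is decidable.

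## 1 Introduction

An *ontology-mediated query* (OMQ) evaluates a database query in all models of the data and of an ontology, which is usually a description logic (DL) TBox. Some relations in the data may be known to be complete. Declaring them *closed* forbids the models to extend them. Consider the TBox

$$\mathsf{Ward}\sqsubseteq\exists\mathsf{head}.\mathsf{Doctor}\qquad \mathsf{Ward}\sqsubseteq\forall\mathsf{head}.(\mathsf{OnDuty}\sqcap\neg\mathsf{Away})$$

and the facts $\mathsf{Ward}(w)$, $\mathsf{Doctor}(a)$, $\mathsf{Doctor}(b)$, $\mathsf{Away}(b)$. If $\mathsf{Doctor}$ is closed, then $a$ is a certain answer to $\mathsf{OnDuty}(x)$. The answer disappears when a third doctor is added, so no positive Datalog program expresses this query.

Ahmetaj, Ortiz and Šimkus [2] showed that negation under the stable model semantics suffices. They translate $\mathcal{ALCHOI}$ instance queries with closed predicates, and more general c-acyclic queries, into such programs in polynomial time. A uniform translation needs a target of this strength, because some OMQs are coNP-hard in data complexity. For a particular OMQ, one would much prefer a *stratified* program, which can be evaluated in polynomial time.

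Without closed predicates, the good cases can be recognized. For $\mathcal{ALC}$ instance queries, Datalog rewritability is decidable [5], and tractability has a decidable criterion that comes from the dichotomy theorem for constraint satisfaction problems (CSPs) [7, 17]. Our goal is to determine whether this survives the closing of concept names. We show that one closed concept name destroys it.

- For $\mathcal{ALC}$ instance queries with one closed concept name, rewritability into stratified Datalog is undecidable. So is rewritability into well-founded Datalog, and into fixpoint logic with or without counting. If PTime ≠ NP, tractability and coNP-hardness are undecidable too. All of this also holds for $\mathcal{EL}$ with a restricted data signature (Theorem 1).
- If PTime ≠ NP, it is undecidable whether the *surjective* CSP of a finite template is tractable, even when all arities are at most five (Theorem 2). So the classification problem for surjective CSPs has no effective solution.
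- For $\mathcal{ALC}$ instance queries with closed concept names, rewritability into plain Datalog and into positive disjunctive Datalog, both without constants and inequality, is decidable (Theorem 3).

The usual route to undecidability forces the data to form a grid. It is not available here, since $\mathcal{ALC}$ with closed concept names cannot distinguish an individual from several copies of it. We use the *size of a hardness gadget* instead. Our constraint problems are easy unless the input contains variables for certain conjunctions of its Boolean variables. The lengths of the required conjunctions follow the counters of a machine. If the counters are bounded, polynomially many conjunctions suffice, and satisfiability can be encoded. If they are unbounded, the input must contain so many conjunctions that a solution can be recovered from a single one.

### 1.1 Related Work

**Closed predicates.** The translation of [2] has been extended to functional roles [10] and to number restrictions [11]. The work closest to ours is by Lutz, Seylan and Wolter [12]. When one quantifies over all queries, they obtain dichotomies for DL-Lite and $\mathcal{EL}$ ontologies, with criteria that are decidable in polynomial time. For individual OMQs, they show that closed roles rule out a dichotomy unless PTime = NP. They link the remaining case, where only concept names are closed, to generalized surjective CSPs. Lemmas 1 and 2 are variants of that link. Lutz and Wolter [13] proved tractability undecidable for $\mathcal{ALCF}$ ontologies, where functional roles are available.

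**Surjective constraint satisfaction.** The Boolean case was classified by Creignou and Hébrard [8]; see [6] for a survey of the general problem. Chen conjectured that a surjective CSP has the same complexity as the corresponding CSP with constants, which would have given a decidable criterion. Zhuk [18] refuted this and showed that polymorphisms do not determine the complexity. In his example, an instance either has a trivial surjective solution or is restricted enough to be easy. We use the same principle. To our knowledge, it was open whether some other effective criterion exists. This question differs from the existence of a dichotomy: every problem we construct is in PTime or NP-complete.

**Counter machines and semilattices.** Section 4 adapts the simulation of a counter machine on a budget, which is used to prove boundedness undecidable for reset nets [9] and lossy counter machines [14]. Section 5 builds on the fact that a filter in a finite semilattice is generated by one element. Algebraic structure in the input that leaves only few solutions is also studied in [4].

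### 1.2 Organization

Section 2 fixes notation. Section 3 derives the undecidability results from one proposition about templates. Sections 4–6 prove that proposition. Section 7 treats positive programs, and Section 8 concludes.

## 2 Preliminaries

### 2.1 Description Logics with Closed Predicates

$\mathcal{ALC}$ concepts are built from concept names, $\top$ and $\bot$ using $\neg,\sqcap,\sqcup,\exists r.C$ and $\forall r.C$, with the standard semantics. $\mathcal{EL}$ allows only concept names, $\top$, $\sqcap$ and $\exists r.C$. A TBox $\mathcal T$ is a finite set of concept inclusions. An ABox $\mathcal A$ is a finite set of assertions $A(a)$ and $r(a,b)$, and $\mathrm{ind}(\mathcal A)$ is its set of individuals.

An OMQ is a triple $Q=(\mathcal T,\Sigma,G(x))$, where $G$ is a concept name and $\Sigma$ is a set of concept names. A model of $(\mathcal T,\Sigma,\mathcal A)$ is a model $\mathcal I$ of $\mathcal T$ and $\mathcal A$ that interprets individuals as themselves and has $A^{\mathcal I}=\{a\mid A(a)\in\mathcal A\}$ for all $A\in\Sigma$. The set $\mathrm{cert}(Q,\mathcal A)$ consists of the $a\in\mathrm{ind}(\mathcal A)$ that belong to $G^{\mathcal I}$ in every such model.

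As in [2], ABoxes may by default use all symbols of $Q$. If a *data signature* is given, they use only its symbols. A *rewriting* of $Q$ is a query that returns $\mathrm{cert}(Q,\mathcal A)$ on every admitted ABox. The complexity of an OMQ always means its data complexity.

### 2.2 Variants of Datalog

Stratified Datalog has polynomial data complexity. It is closed under first-order operations and under positive recursion over relations already defined [1]. Stratified Datalog, well-founded Datalog, and fixpoint logic with or without counting are all contained in $C^\omega_{\infty\omega}$, the infinitary counting logic with finitely many variables [1, 16].

In a *first-order reduction*, each element of the output is a tuple of input elements together with a tag. There are finitely many tags, each fixing the length of the tuple, and the domain and relations of the output are first-order definable. Such reductions run in polynomial time and compose. On inputs with at least two elements they are first-order interpretations, so definability in $C^\omega_{\infty\omega}$ transfers backwards along them. Our lower bounds therefore also cover programs with constants: choose the data to avoid the constants, and add them as tagged elements.

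### 2.3 Surjective Constraint Satisfaction

A *template* $\mathbf B$ is a finite relational structure with a finite signature. We call its elements *colours*. An *instance* consists of a finite set of variables and a set of constraints $R(x_1,\dots,x_k)$. A *solution* colours the variables so that all constraints hold. $\mathrm{SCSP}(\mathbf B)$ is the class of instances that have a solution using every colour.

Let 3CSP be the satisfiability problem for Boolean constraints over all ternary Boolean relations. It is NP-complete. It contains the solvability of linear equations modulo 2 with three variables each, which is not definable in $C^\omega_{\infty\omega}$ [3]. Hence 3CSP is not definable in $C^\omega_{\infty\omega}$ either.

## 3 From Templates to Ontology-Mediated Queries

Fix a template $\mathbf B$ with colour set $\Gamma$, where $|\Gamma|\ge2$. An ABox $\mathcal A$ and an individual $a$ describe an instance $J(\mathcal A,a)$. Its variables are the individuals $x$ with $\mathsf{Dom}(x)\in\mathcal A$. It has the constraint $R(x_1,\dots,x_k)$ on such variables if, for some $c$, the ABox contains $\mathsf{has}_R(a,c)$ and $\mathsf{arg}_i(c,x_i)$ for all $i\le k$.

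**Lemma 1.** *One can compute an $\mathcal{ALC}$ OMQ $Q=(\mathcal T,\{\mathsf{Dom}\},\mathsf{Goal}(x))$ such that, for all $\mathcal A$ and $a\in\mathrm{ind}(\mathcal A)$, we have $a\notin\mathrm{cert}(Q,\mathcal A)$ iff $\mathsf{Goal}(a)\notin\mathcal A$ and $J(\mathcal A,a)\in\mathrm{SCSP}(\mathbf B)$.*

*Proof.* Following [13], we represent colours by concepts that an ABox cannot force. Let $H_\gamma$ abbreviate $\mathsf{Dom}\sqcap\forall p_\gamma.B$. For all colours $\gamma\ne\delta$, all relations $R$, and all $(\gamma_1,\dots,\gamma_k)\notin R$, the TBox contains

$$\mathsf{Dom}\sqsubseteq\bigsqcup_{\gamma\in\Gamma}H_\gamma,\qquad H_\gamma\sqcap H_\delta\sqsubseteq\bot,\qquad \top\sqsubseteq\exists u.H_\gamma,$$

$$\exists\mathsf{has}_R.(\exists\mathsf{arg}_1.H_{\gamma_1}\sqcap\dots\sqcap\exists\mathsf{arg}_k.H_{\gamma_k})\sqsubseteq\mathsf{Goal}.\tag{1}$$

Since $\mathsf{Dom}$ is closed, in every model the $H_\gamma$ partition the variables into nonempty classes. If $a$ is not in $\mathsf{Goal}$, then (1) makes this partition a solution.

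Conversely, let $h$ be a surjective solution and $\mathsf{Goal}(a)\notin\mathcal A$. View $\mathcal A$ as an interpretation and add one element $e$. Let $B$ hold everywhere except at $e$, let $\mathsf{Goal}$ hold everywhere except at $a$, and let $u$ be the full relation. For each variable $x$ and each $\gamma\ne h(x)$, add $(x,e)$ to $p_\gamma$. Then $H_\gamma$ is interpreted as $h^{-1}(\gamma)$, and all inclusions hold. ∎

For $\mathcal{EL}$, the data signature consists of $\mathsf{Dom}$, the roles $\mathsf{has}_R$ and $\mathsf{arg}_i$, and two open concept names $\mathsf{Yes}$ and $\mathsf{No}$. An ABox is *proper* if every variable has at least one of these two labels, some variable has only $\mathsf{Yes}$, and some variable has only $\mathsf{No}$.

**Lemma 2.** *One can compute an $\mathcal{EL}$ OMQ $Q=(\mathcal T,\{\mathsf{Dom}\},\mathsf{Goal}(x))$ with this data signature such that, on proper ABoxes, $a\notin\mathrm{cert}(Q,\mathcal A)$ iff $J(\mathcal A,a)\in\mathrm{SCSP}(\mathbf B)$. On the other ABoxes, $Q$ is first-order definable.*

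*Proof.* Now the $H_\gamma$ are concept names. Take the inclusions (1) and, for all $\gamma\ne\delta$, $R$ and $i$,

$$H_\gamma\sqsubseteq\mathsf{Dom},\qquad \mathsf{Dom}\sqsubseteq\exists p_\gamma.\mathsf{Dom},\qquad \exists p_\gamma.\mathsf{Yes}\sqsubseteq H_\gamma,\qquad \top\sqsubseteq\exists u.H_\gamma,$$

$$\exists u.(H_\gamma\sqcap H_\delta)\sqsubseteq\mathsf{Goal},\qquad \exists u.\mathit{Blank}\sqsubseteq\mathsf{Goal},\qquad \exists\mathsf{has}_R.\exists\mathsf{arg}_i.\mathit{Blank}\sqsubseteq\mathsf{Goal}.$$

Here $\mathit{Blank}$ abbreviates the conjunction of $\exists p_\gamma.\mathsf{No}$ over all $\gamma$. In a model where $a$ is not in $\mathsf{Goal}$, it has $u$-successors $r_\gamma\in H_\gamma$. These are pairwise distinct variables, and none of them satisfies $\mathit{Blank}$.

Suppose $\mathcal A$ is proper. In such a model, a variable that occurs in a constraint does not satisfy $\mathit{Blank}$. So for some $\gamma$ it has a $p_\gamma$-successor in $\mathsf{Yes}$, and it belongs to $H_\gamma$. Give each $r_\gamma$ the colour $\gamma$, give every other constrained variable a colour whose concept it satisfies, and colour the rest arbitrarily. By (1), this is a surjective solution.

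Conversely, let $h$ be a surjective solution. Interpret the data symbols as in $\mathcal A$, and $H_\gamma$ as $h^{-1}(\gamma)$. Let $p_\gamma$ lead from a variable $x$ to a variable labelled only $\mathsf{Yes}$ if $h(x)=\gamma$, and to one labelled only $\mathsf{No}$ otherwise. Let $u$ lead from every individual to one variable of each colour, and let $\mathsf{Goal}$ hold everywhere except at $a$. This is a model.

If $\mathcal A$ is not proper, there are two cases.

- All variables are labelled $\mathsf{Yes}$, or all are labelled $\mathsf{No}$. Then every variable satisfies all $H_\gamma$, or every variable satisfies $\mathit{Blank}$. So every individual is a certain answer.
- Some variable has neither label. Then $a$ is not a certain answer iff there are distinct variables $r_\gamma$ such that $r_\gamma\mapsto\gamma$ violates no constraint among them. Necessity follows from (1). For sufficiency, use the model above with $H_\gamma=\{r_\gamma\}$ and with every $p_\gamma$ leading to the unlabelled variable.

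All these conditions are first-order. ∎

The technical core of the paper is the following statement. Machines start with empty counters, and their halting problem is undecidable [15].

**Proposition 1.** *From a deterministic two-counter machine $M$ one can compute a template $\mathbf B_M$, with relations of arity at most five, such that:*

1. *If $M$ halts, there is a first-order reduction from 3CSP to $\mathrm{SCSP}(\mathbf B_M)$. Its outputs have at least two variables, one of which is first-order definable.*
2. *If $M$ does not halt, $\mathrm{SCSP}(\mathbf B_M)$ is definable in stratified Datalog.*

We first draw the consequences.

**Theorem 1.** *Consider instance queries with one closed concept name, either under $\mathcal{ALC}$ TBoxes, or under $\mathcal{EL}$ TBoxes with a data signature. In both cases:*

1. *Rewritability into $\mathcal L$ is undecidable for every query language $\mathcal L$ whose expressive power lies between stratified Datalog and $C^\omega_{\infty\omega}$.*
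2. *If PTime ≠ NP, then membership in PTime and coNP-hardness are both undecidable.*

*Proof.* Apply Lemma 1 or Lemma 2 to $\mathbf B_M$, obtaining an OMQ $Q$. By those lemmas, $Q$ is in coNP.

Suppose $M$ does not halt. The instance $J(\mathcal A,a)$ is first-order definable from $\mathcal A$ and $a$. Run the program of Proposition 1 on it, carrying $a$ as an additional argument. Combining the result with the first-order conditions of the lemma gives a stratified rewriting.

Suppose $M$ halts. Write each output $J$ of the reduction as an ABox $\mathcal A$ with $J(\mathcal A,a)=J$, using a new individual $a$ and one individual per variable and per constraint. For $\mathcal{EL}$, label the definable variable $\mathsf{Yes}$ and all other variables $\mathsf{No}$. This is a first-order reduction from the complement of 3CSP to $Q$. So $Q$ is coNP-complete and is not definable in $C^\omega_{\infty\omega}$.

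Deciding any of the listed properties would therefore decide halting. ∎

Whether a program is stratified can be checked syntactically. So no algorithm can refine the translation of [2] in such a way that its output is stratified whenever a stratified rewriting exists.

**Theorem 2.** *For finite templates $\mathbf B$ of arity at most five and every $\mathcal L$ as above, it is undecidable whether $\mathrm{SCSP}(\mathbf B)$ is definable in $\mathcal L$. If PTime ≠ NP, it is also undecidable whether $\mathrm{SCSP}(\mathbf B)$ is in PTime, and whether it is NP-complete.*

*Proof.* Combine Proposition 1 with the properties of 3CSP from Section 2.3. ∎

## 4 Reset Programs

A *reset program* has five counters and finitely many states, including an initial state $q_0$. Each state carries one instruction:

- $\mathsf{inc}(i)$, $\mathsf{dec}(i)$ or $\mathsf{reset}(i)$, with one target state; or
- $\mathsf{fork}$, a nondeterministic choice between two target states, which may be equal.

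A configuration is a state together with a vector in $\mathbb N^5$. A reset sets a counter to zero. Decrementing an empty counter is impossible, and there are no zero tests.

At a point of a run, a counter is *fresh* if it has not been decremented since its last reset, or since the start if there was no reset. A run is *clean* if it increments only fresh counters.

**Lemma 3.** *From $M$ one can compute a reset program such that:*

1. *If $M$ halts, only finitely many configurations are reachable from the configurations $(q,\vec0)$, where $q$ ranges over all states.*
2. *If $M$ does not halt, then for every $m\ge1$ there is a clean run from $(q_0,\vec0)$ that keeps all counters at most $m$ and ends by incrementing a counter to $m$.*

*Proof.* Give $M$ a third counter that is incremented before every original instruction. The run of $M$ now either halts or makes the sum $c_1+c_2+c_3$ unbounded.

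The reset program has counters $c_1,c_2,c_3,\mathit{pool},\mathit{tmp}$. It uses two macros, where a star denotes any number of repetitions:

```text
add(c):      (dec c; inc tmp)*; reset c; (dec tmp; inc c)*; reset tmp; inc c
move(c,c'):  dec c; add(c')
```

Started with $\mathit{tmp}=0$ and $c=n$, the macro `add(c)` keeps $c+\mathit{tmp}\le n+1$ and ends with $\mathit{tmp}=0$. It can end with $c=n+1$, in which case we call it *exact*. The program is:

```text
q0:       reset c1; reset c2; reset c3; goto the first label of M
label l:  either goto collect, or simulate instruction l
collect:  reset pool;
          (move(c1,pool) or move(c2,pool) or move(c3,pool))*;
          add(pool); goto q0
```

An increment of $c_j$ is simulated by `move(pool,cj)`, followed by a jump to the next label. A test-and-decrement of $c_j$ is simulated by a choice: reset $c_j$ and take the zero branch, or execute `move(cj,pool)` and take the other branch. At the halting label, the only option is `goto collect`. All increments occur inside `add`, so every run from $(q_0,\vec0)$ is clean.

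Call $\mathit{pool}+c_1+c_2+c_3$ the *total*. A *round* is the part of a run between two consecutive visits to $q_0$.

For (1), let $b$ be the largest counter sum in the run of $M$. Resets and moves never increase the total. A round therefore increases it by at most one, through its last `add`. Suppose a round does increase it. Then every `add` in the round is exact, and every reset outside the macros is applied to an empty counter. So the round faithfully simulates an initial part of the run of $M$, and reaches `collect` with an empty pool. Its initial total was thus at most $b$.

A run from $(q,\vec0)$ that starts inside a macro leaves it with total at most 2 and with $\mathit{tmp}=0$. Hence, in any run from some $(q,\vec0)$, all counters and the total are at most 3 up to the first visit to $q_0$. At every visit the total is then at most $\max(3,b+1)$. So no counter ever exceeds $b+4$.

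For (2), start a round with $\mathit{pool}=t$ and all other counters empty, and make every `add` exact. Simulate $M$ faithfully until its counter sum first equals $t$. This happens because the sum is unbounded and changes by at most one per step. The pool is now empty. Move everything back to the pool and add one. The round ends with $\mathit{pool}=t+1$, and no counter has exceeded that value. Concatenate these rounds for $t=0,\dots,m-1$. ∎

## 5 A Game on Conjunctions

Fix the reset program of Lemma 3. We represent a counter of value $n$ by a conjunction of $n$ Boolean variables, called *tokens*.

It helps to think of two players. A challenger runs the program and chooses a token to add at each increment. A builder, who writes the instance, must supply a variable for the resulting position. At a decrement, the builder either splits one token off the conjunction or declares the conjunction to be constantly true. The builder may also reuse variables and add constraints, so we cannot assume that the tokens are independent.

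### 5.1 The Data Template

The *sorts* are $\mathsf{tok}$ and the states of the program. The template $\mathbf D$ has the colour set

$$D=(\{\mathsf{tok}\}\times\{0,1\})\ \cup\ \{(q,\vec b)\mid q\text{ a state},\ \vec b\in\{0,1\}^5\}.$$

A colour is *live* if all its bits are 1. Each relation fixes the sorts of its arguments.

In the table, $u$ and $v$ have sort $\mathsf{tok}$ and are identified with their bits. The argument $x$ has sort $q$, and the sorts of $y$ and $y'$ are the targets of $q$. We write $x[i]$ for the $i$-th bit of $x$, and $x\approx_i y$ if $x[j]=y[j]$ for all $j\ne i$.

| Instruction at $q$ | Relation | Condition on the bits |
|---|---|---|
| $\mathsf{inc}(i)$ | $\mathsf{Inc}_q(x,v,y)$ | $y[i]=x[i]\wedge v$ and $x\approx_i y$ |
| $\mathsf{dec}(i)$ | $\mathsf{Dec}_q(x,v,y,u)$ | $x[i]=y[i]\wedge u$ and $x\approx_i y$ |
| $\mathsf{dec}(i)$ | $\mathsf{Empty}_q(x,v)$ | $x[i]=1$ |
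| $\mathsf{reset}(i)$ | $\mathsf{Reset}_q(x,v,y)$ | $y[i]=1$ and $x\approx_i y$ |
| $\mathsf{fork}$ | $\mathsf{Fork}_q(x,v,y,y')$ | $x$, $y$ and $y'$ have the same bits |

The *reply relations* are those in the table and the following:

- $\mathsf{Start}(u,v,y)$ says that $u,v$ have sort $\mathsf{tok}$ and that $y$ has the live colour of sort $q_0$.
- $\mathsf{Pass}_{\sigma,q}(z,x)$, for a sort $\sigma$ and a state $q$, says only that $z$ has sort $\sigma$ and $x$ has sort $q$.

In addition, $\mathbf D$ has all ternary Boolean relations on the sort $\mathsf{tok}$. These are the *clause relations*. An instance *answers* a pair $(x,v)$ of variables if it has a constraint with a reply relation whose first two arguments are $x$ and $v$.

### 5.2 Recovering a Solution from One Cell

Let $I$ be an instance over $\mathbf D$ whose constraints give each variable exactly one sort. A variable of a state sort has five *cells* $x[1],\dots,x[5]$. A token $v$ has one cell $v[1]$, which we identify with $v$.

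Every reply constraint is equivalent to a set of definite Horn clauses on cells. For example, $c=c'\wedge c''$ yields $c\to c'$, $c\to c''$ and $c'\wedge c''\to c$. Given a set $F$ of cells, let $\mathrm{cl}_F(Z)$ be the least set of cells that contains $F\cup Z$ and satisfies the Horn clauses of $I$.

**Lemma 4.** *Suppose $M$ does not halt. Let $h$ be a solution of $I$, and let $F$ be a set of cells true under $h$. Suppose $I$ answers every pair of distinct variables that are live under $h$. Then there is a set $Z$ of at most one cell such that $\mathrm{cl}_F(Z)$ contains only true cells and contains all true tokens.*

*Proof.* Write $\mathrm{cl}$ for $\mathrm{cl}_F$, and let $S$ be the set of true tokens. Since $h$ is a solution, the closure of a set of true cells contains only true cells.

Choose $v_1,\dots,v_m\in S$ with $S\subseteq\mathrm{cl}(\{v_1,\dots,v_m\})$ and $m$ as small as possible. If $m\le1$ we are done, so assume $m\ge2$. Define the *weight* of a cell by

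$$w(c)=\min\{|G|\mid G\subseteq S,\ c\in\mathrm{cl}(G)\},$$

where $\min\emptyset=\infty$. For $n\le m$,

$$v_1,\dots,v_n\in\mathrm{cl}(\{c\})\quad\text{implies}\quad w(c)\ge n.\tag{2}$$

Indeed, a set $G\subseteq S$ with $c\in\mathrm{cl}(G)$ and $|G|<n$ could replace $v_1,\dots,v_n$, contradicting the choice of $m$.

Take the run given by Lemma 3(2) for this $m$. For each configuration $(q,\vec n)$ along it, we find a live variable $x$ of sort $q$ such that, for every counter $i$,

- (a) $w(x[i])\ge n_i$, and
- (b) if $i$ is fresh, then $v_1,\dots,v_{n_i}\in\mathrm{cl}(\{x[i]\})$.

The pair $(v_1,v_2)$ is answered. By its sorts, the answer is a constraint $\mathsf{Start}(v_1,v_2,x)$. This $x$ serves for $(q_0,\vec0)$.

Now let $x$ serve for $(q,\vec n)$, and consider the next step of the run. Cells that a constraint equates have the same closure and the same weight. So only the counter affected by the step needs attention.

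*Increment of $i$.* The counter is fresh, and $n_i<m$. The pair $(x,v_{n_i+1})$ is answered by some constraint $\mathsf{Inc}_q(x,v_{n_i+1},y)$. The variable $y$ is live, and $\mathrm{cl}(\{y[i]\})$ contains $x[i]$ and $v_{n_i+1}$. This gives (b) for $y$, and (a) follows from (2).

*Decrement of $i$.* Here $w(x[i])\ge n_i\ge1$. The pair $(x,v_1)$ cannot be answered by $\mathsf{Empty}_q$, since that would put $x[i]$ into $\mathrm{cl}(\emptyset)$. So there is a constraint $\mathsf{Dec}_q(x,v_1,y,u)$. As $x$ is live, $y$ is live and $u\in S$. The clause $y[i]\wedge u\to x[i]$ gives $w(x[i])\le w(y[i])+1$, which proves (a) for $y$. The counter is now not fresh, so (b) requires nothing of it.

*Reset of $i$.* The answer to $(x,v_1)$ supplies a live variable of the target sort. Both conditions are trivial for a counter of value zero.

*Fork.* The answer to $(x,v_1)$ supplies a copy of $x$ for each target. Take the one chosen by the run.

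At the end of the run, some fresh counter $i$ has value $m$. By (b), the true cell $x[i]$ has $v_1,\dots,v_m$ in its closure, and hence all of $S$. Put $Z=\{x[i]\}$. ∎

## 6 Rewriting into Stratified Datalog

We now use surjectivity to obtain the hypothesis of Lemma 4. An unanswered pair will give rise to a surjective solution that is easy to find.

### 6.1 The Template $\mathbf B_M$

Let $K$ be a set of $|D|+1$ new colours, called *markers*. Three of them are named $\mathsf{on}$, $\mathsf{left}$ and $\mathsf{right}$. With two further colours $\mathsf{test}$ and $\mathsf{off}$, put

$$D^+=D\cup\{\mathsf{test}\},\qquad \Gamma=D^+\cup K\cup\{\mathsf{off}\}.$$

Note that $|D^+|=|K|$. Only colours in $D$ can be live. The template $\mathbf B_M$ has colour set $\Gamma$ and the following relations.

- For each $k$-ary relation $R$ of $\mathbf D$, it has
$$\widehat R=(\{\mathsf{on}\}\times R)\cup(\{\mathsf{test}\}\times R^\circ)\cup(\{\mathsf{off}\}\times\Gamma^k).$$
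For a reply relation, $R^\circ$ consists of the tuples in $\Gamma^k$ that do not begin with $(\mathsf{left},\mathsf{right})$. For a clause relation, $R^\circ=\Gamma^k$.
- $\mathsf{Idle}$ contains $(\mathsf{on},\gamma)$ if $\gamma$ is not live, $(\mathsf{test},\gamma)$ if $\gamma\notin\{\mathsf{left},\mathsf{right}\}$, and $(\mathsf{off},\gamma)$ for all $\gamma$.
- $\mathsf{Sep}=\Gamma^2\setminus\big((K\times D^+)\cup(D^+\times K)\big)$.

The first argument of an $\widehat R$ or $\mathsf{Idle}$ constraint is its *switch*. In every solution, a switch has colour $\mathsf{on}$, $\mathsf{test}$ or $\mathsf{off}$. All arities are at most five, and $\mathbf B_M$ is computable from $M$.

### 6.2 Hardness for Halting Machines

*Proof of Proposition 1(1).* Let $\mathcal R$ be the finite set of configurations from Lemma 3(1). Let $\varphi$ be an instance of 3CSP. Add one unconstrained variable to it, and call the resulting variable set $V$. Put

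$$X=\{(q,s_1,\dots,s_5)\mid s_1,\dots,s_5\in V^*,\ (q,|s_1|,\dots,|s_5|)\in\mathcal R\}.$$

We first build an instance $I_\varphi$ over $\mathbf D$ on $V\cup X$. The elements of $V$ are tokens, and $(q,s_1,\dots,s_5)$ has sort $q$. The instance contains the constraints of $\varphi$, all $\mathsf{Pass}$ constraints that respect the sorts, and $\mathsf{Start}(u,v,(q_0,\varepsilon,\dots,\varepsilon))$ for all $u,v\in V$. For each $x=(q,s_1,\dots,s_5)\in X$ and each $v\in V$, it has one further constraint:

- for $\mathsf{inc}(i)$, the constraint $\mathsf{Inc}_q(x,v,y)$, where $y$ appends $v$ to $s_i$;
- for $\mathsf{dec}(i)$ with $s_i=\varepsilon$, the constraint $\mathsf{Empty}_q(x,v)$;
- for $\mathsf{dec}(i)$ with $s_i=s'u$, the constraint $\mathsf{Dec}_q(x,v,y,u)$, where $y$ replaces $s_i$ by $s'$;
- for $\mathsf{reset}(i)$, the constraint $\mathsf{Reset}_q(x,v,y)$, where $y$ replaces $s_i$ by $\varepsilon$;
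- for $\mathsf{fork}$, the constraint $\mathsf{Fork}_q(x,v,y,y')$.

In each case, $y$ and $y'$ carry the target states and keep all other words of $x$. They belong to $X$ because $\mathcal R$ is closed under steps of the program. Thus $I_\varphi$ answers every pair of its variables.

Every solution of $I_\varphi$ satisfies $\varphi$. Conversely, a satisfying assignment of $\varphi$ extends to a solution of $I_\varphi$: let $x[i]$ be the conjunction of the letters of $s_i$. If we make the added variable true, this solution uses all live colours, because $(q,\varepsilon,\dots,\varepsilon)\in X$ for every $q$.

The instance $J_\varphi$ over $\mathbf B_M$ has the variables $V\cup X$ and two further sets:

$$E=\{e_\gamma\mid\gamma\in\Gamma\setminus K,\ \gamma\text{ not live}\},\qquad W=\{z_\kappa\mid\kappa\in K\}.$$

Write $d=z_{\mathsf{on}}$ and $Y=V\cup X\cup E$. The constraints are

- $\widehat R(d,\vec x)$ for each constraint $R(\vec x)$ of $I_\varphi$;
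- $\mathsf{Idle}(d,e)$ for each $e\in E$;
- $\mathsf{Sep}(y,y')$ for all $y,y'\in Y$.

If $\varphi$ is satisfiable, extend the solution above by $e_\gamma\mapsto\gamma$ and $z_\kappa\mapsto\kappa$. This is a surjective solution of $J_\varphi$.

Conversely, let $g$ be a surjective solution of $J_\varphi$. By the $\mathsf{Sep}$ constraints, $g(Y)$ is disjoint from $K$ or from $D^+$. Both sets have $|W|$ elements, so $g(W)=K$ or $g(W)=D^+$.

Suppose $g(W)=D^+$. Since $d$ is a switch, $g(d)=\mathsf{test}$. The colours $\mathsf{left}$ and $\mathsf{right}$ do not occur on $W$, and $\mathsf{Idle}$ excludes them from $E$. So they occur on a pair of variables of $I_\varphi$. The constraint that answers this pair is violated, a contradiction. Therefore $g(W)=K$ and $g(d)=\mathsf{on}$. Then $g$ solves $I_\varphi$, and $\varphi$ is satisfiable.

Since $\mathcal R$ is finite, the variables of $J_\varphi$ are tagged tuples of bounded length. Its constraints are defined by tags, equalities and the constraints of $\varphi$, so the reduction is first-order. The variable $d$ is definable as the only switch. ∎

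### 6.3 Candidate Solutions

Let $J$ be an arbitrary instance over $\mathbf B_M$. Let $\vec r=(r_\gamma)_{\gamma\in\Gamma}$ be a tuple of distinct variables, called *representatives*. The *sparse candidate* $g_{\vec r}$ maps each $r_\gamma$ to $\gamma$ and all other variables to $\mathsf{off}$.

Let $I_{\vec r}$ consist of the constraints $R(\vec x)$ such that $\widehat R(r_{\mathsf{on}},\vec x)$ is in $J$. Its variables are those that occur in these constraints, and we call them *active*. Suppose each active variable receives exactly one sort, and each active representative $r_\gamma$ receives the sort of $\gamma$. Let $F$ be the set of cells $r_\gamma[i]$ such that $r_\gamma$ is active and the $i$-th bit of $\gamma$ is 1.

For a set $Z$ of at most one cell, the *Horn candidate* $g_{\vec r,Z}$ is defined as follows. An active variable gets the colour of its sort whose true bits are its cells in $\mathrm{cl}_F(Z)$. Every other variable is coloured as in $g_{\vec r}$.

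**Lemma 5.** *If $M$ does not halt and $J$ has a surjective solution, then some sparse candidate or Horn candidate is a surjective solution.*

*Proof.* Let $h$ be a surjective solution. Choose $r_\gamma$ with $h(r_\gamma)=\gamma$ for each colour, and put $d=r_{\mathsf{on}}$. Then $h$ solves $I_{\vec r}$. In particular, all active variables have colours in $D$, and the Horn candidates for $\vec r$ are defined.

Recolour with $\mathsf{off}$ every variable that is neither active nor a representative. This preserves the $\mathsf{Sep}$ constraints. Every switch other than $d$ and $r_{\mathsf{test}}$ is now $\mathsf{off}$. The constraints $\widehat R(d,\vec x)$ are untouched. The constraints $\mathsf{Idle}(d,e)$, and those with switch $r_{\mathsf{test}}$, remain true when arguments become $\mathsf{off}$. So we may assume that $h$ has this form.

If all active variables are representatives, then $h=g_{\vec r}$ and we are done. Otherwise at least $|D|+1=|K|$ variables have colours in $D$. We distinguish two cases.

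*Case 1: $I_{\vec r}$ does not answer some pair $(x,v)$ of distinct active variables that are live under $h$.* Define a colouring $g$ as follows.

- Choose $|K|$ variables with $h$-colours in $D$, including $x$ and $v$. Map them bijectively to $K$, with $g(x)=\mathsf{left}$ and $g(v)=\mathsf{right}$.
- Map the representatives of the markers bijectively to $D^+$, with $g(d)=\mathsf{test}$.
- Map all other variables, including $r_{\mathsf{off}}$, to $\mathsf{off}$.

Then $g$ is a sparse candidate, so it is surjective. We check that it is a solution.

If $g(y)\in K$ and $g(y')\in D^+$, then $h(y)\in D$ and $h(y')\in K$. So no $\mathsf{Sep}$ constraint joins $y$ and $y'$, in either order. A switch other than $d$ has $h$-colour $\mathsf{test}$ or $\mathsf{off}$, so its $g$-colour is $\mathsf{off}$. A constraint $\widehat R(d,\vec x)$ could fail only if $R$ were a reply relation and $\vec x$ began with $(x,v)$, which the case excludes. A constraint $\mathsf{Idle}(d,e)$ could fail only if $e\in\{x,v\}$. This is impossible, since $e$ is not live under $h$.

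*Case 2: all such pairs are answered.* The cells in $F$ are true under $h$, so Lemma 4 applies to $I_{\vec r}$. Take the resulting set $Z$ and put $g=g_{\vec r,Z}$.

The colouring $g$ arises from $h$ by changing some bits of active variables from 1 to 0. It agrees with $h$ on active tokens by Lemma 4. It agrees with $h$ on representatives by the choice of $F$, so it is surjective.

The reply constraints of $I_{\vec r}$ hold because $\mathrm{cl}_F(Z)$ satisfies their Horn clauses. Its clause constraints hold because the tokens are unchanged. The constraints $\mathsf{Idle}(d,e)$ hold because no variable becomes live. The remaining constraints of $J$ are $\mathsf{Sep}$ constraints or have a switch coloured $\mathsf{test}$ or $\mathsf{off}$. None of these distinguishes between colours in $D$, so they hold as well. ∎

### 6.4 The Program

*Proof of Proposition 1(2).* The program examines all candidates in parallel. Its predicates carry the representatives $\vec r$ and a variable $z$ as parameters. We omit the domain atoms that make rules safe.

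**(I) Sorts.** Non-recursive rules compute the active variables and their sorts from the constraints with switch $r_{\mathsf{on}}$.

**(II) Closures.** For $0\le i\le5$ and $1\le j\le5$, the predicate $\mathsf{Cl}_{i,j}(\vec r,z,x)$ states that $x[j]\in\mathrm{cl}_F(Z)$. Here $Z=\emptyset$ if $i=0$, and $Z=\{z[i]\}$ otherwise. Initial rules insert $F$ and $Z$. Each Horn clause of each reply relation contributes one positive rule for each $i$. For example, if $q$ carries $\mathsf{inc}(j)$, one rule is

$$\mathsf{Cl}_{i,j}(\vec r,z,y)\leftarrow\widehat{\mathsf{Inc}}_q(r_{\mathsf{on}},x,v,y),\ \mathsf{Cl}_{i,j}(\vec r,z,x),\ \mathsf{Cl}_{i,1}(\vec r,z,v).$$

**(III) Checking candidates.** Over these predicates, first-order formulas express that the parameters define a candidate, and that this candidate gives a variable a specified colour. So the statement that some candidate is a surjective solution is first-order too. Non-recursive rules with negation evaluate it.

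The program is stratified, since negation is used only after the recursion in (II). It accepts only members of $\mathrm{SCSP}(\mathbf B_M)$. If $M$ does not halt, it accepts all of them by Lemma 5. ∎

This completes the proof of Proposition 1, and hence of Theorems 1 and 2.

## 7 Rewriting into Positive Programs

When the target language has no negation, the question reduces to its open-world counterpart.

**Theorem 3.** *For $\mathcal{ALC}$ instance queries with closed concept names, rewritability into positive disjunctive Datalog and rewritability into plain Datalog, both without constants and inequality, are decidable.*

*Proof.* Let $Q=(\mathcal T,\Sigma,G(x))$. Call a pointed ABox $(\mathcal A,a)$ *negative* if $a\notin\mathrm{cert}(Q,\mathcal A)$. A *folding* is a homomorphism of pointed ABoxes that is onto on individuals and preserves both the presence and the absence of each concept name in $\Sigma$. Let $N=2^n$, where $n$ is the number of subconcepts of $Q$, including $G$ and the names in $\Sigma$. We use two facts.

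(i) *If $(\mathcal A,a)$ folds onto a negative $(\mathcal B,b)$, it is negative.* Take a countermodel for $(\mathcal B,b)$ and replace each individual by its preimages. Interpret concept and role names by inverse images. By induction, each copy satisfies the same concepts as its original. The closed concept names are respected by the definition of a folding.

(ii) *Every negative $(\mathcal A,a)$ folds onto a negative pointed ABox with at most $N$ individuals.* In a countermodel, identify two elements if they satisfy the same subconcepts and both or neither are individuals of $\mathcal A$. This filtration preserves the truth of all subconcepts. It is therefore a countermodel for the image of $\mathcal A$.

Let $\mathfrak N$ be the set of negative pointed ABoxes with at most $N$ individuals, up to isomorphism. It is computable, since query answering is decidable [2]. Let $Q'$ return $a$ on $\mathcal A$ iff $(\mathcal A,a)$ has no homomorphism to any member of $\mathfrak N$. By (ii), every answer to $Q'$ is an answer to $Q$. If $Q$ is preserved under homomorphisms, the converse holds too.

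Whether $Q$ and $Q'$ are equivalent is decidable. Suppose $a\in\mathrm{cert}(Q,\mathcal A)$ and $(\mathcal A,a)$ maps to a member of $\mathfrak N$. Identify the individuals that have the same image and the same closed concept names. This is a folding. By (i), the result is again a counterexample to equivalence, and it has at most $N\cdot2^{|\Sigma|}$ individuals.

If $Q$ and $Q'$ differ, then $Q$ is not preserved under homomorphisms, so it has no rewriting of either kind. Otherwise $Q$ is the complement of a generalized CSP with one marked element, given by the finite set of templates $\mathfrak N$. Every such query is expressible in positive disjunctive Datalog, and its expressibility in plain Datalog is decidable from the templates [5]. ∎

## 8 Conclusions and Future Work

For $\mathcal{ALC}$ instance queries with closed concept names, stable negation always suffices [2], and one can decide whether a positive program without constants and inequality suffices. We have shown that one cannot decide whether stratified negation suffices. Unless PTime = NP, there is also no effective classification of the tractable queries, or of the tractable surjective CSPs.

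Our stratified programs are recursive, so the construction does not settle whether first-order rewritability is decidable when only concept names are closed. Our templates grow with the machine and have relations of arity five, which leaves open the corresponding questions for a fixed number of colours and for graphs. We also do not know whether the result for $\mathcal{EL}$ holds without a restricted data signature.
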